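# Fixed Points of Bregman Weak Relatively Nonexpansive Mappings when the Bregman Function Is Unknown: A Sharp Threshold in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid algorithms for Bregman weak relatively nonexpansive mappings evaluate the gradient of the Bregman function $h$ at every step, although the fixed point problem does not involve $h$. We ask whether it is enough that $h$ exists. Let $X$ be a real Hilbert space, and let $h$ range over the functions whose Hessian is bounded, uniformly positive definite, and continuous with modulus $O(\omega)$, where $\omega$ is concave. We prove that a deterministic algorithm which evaluates only the mappings can converge to a common fixed point of every consistent finite family if and only if $X$ is finite-dimensional, or $X$ is separable and $\omega(t)=O(t)$. In $\ell^2$, therefore, a Lipschitz Hessian allows strong convergence, while no Hölder exponent below one allows even weak convergence. The impossibility holds for Lipschitz mappings with a unique fixed point and for Hessians arbitrarily close to the identity.

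2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J26.
*Keywords and phrases.* Bregman weak relatively nonexpansive mapping; unknown Bregman function; hybrid algorithm; resisting oracle.

## 1. Introduction

Throughout, $X$ is a real Hilbert space and $B(a,r)$ is the closed ball with centre $a$ and radius $r$. The Bregman distance [5] of a differentiable function $h:X\to\mathbb R$ is
$$d_h(u,z)=h(u)-h(z)-\langle\nabla h(z),u-z\rangle .$$

**Definition 1.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We put $\omega'(0)=\lim_{t\downarrow0}\omega(t)/t\in(0,\infty]$. The class $\mathcal H_\omega$ consists of the functions $h\in C^2(X)$ for which there are constants $0<m\le M$ with
$$mI\le\nabla^2h(z)\le MI,\qquad \|\nabla^2h(z)-\nabla^2h(z')\|\le M\omega(\|z-z'\|)\qquad(z,z'\in X).$$

These functions meet the usual requirements of the theory. They are Legendre and strongly coercive, and on bounded sets they are bounded, uniformly Fréchet differentiable and totally convex.

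**Definition 1.2.** Suppose that $G:X\to X$ has a fixed point and that
$$d_h(p,Gz)\le d_h(p,z)\qquad(p\in Fix(G),\ z\in X).$$
With respect to $h$, the mapping $G$ is

1. *Bregman relatively nonexpansive* (BRNE) if $u_n\rightharpoonup u$ and $u_n-Gu_n\to0$ imply $Gu=u$;
2. *Bregman weak relatively nonexpansive* (BWRNE) if $u_n\to u$ and $u_n-Gu_n\to0$ imply $Gu=u$.

**Example 1.3.** Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $\lambda\in\{0,1\}$. Put $Gu=\frac n{n+1}u$ if $u=\lambda e_0+e_n$ with $n\ge1$, and $Gu=-u$ otherwise. For $\lambda=1$ this is the familiar BWRNE mapping that is not BRNE [11]. For $\lambda=0$ it is [8, Example 1.3], which is in fact BRNE because $e_n\rightharpoonup0\in Fix(G)$. In both cases any even $h\in\mathcal H_\omega$ will serve, and two applications of $(I+G)/2$ reach the fixed point without using $h$.

Chen, Wan, Yuan and Zheng [6] and Naraghirad and Yao [11] proved strong convergence of hybrid methods for BWRNE mappings. For a finite family, Ekuma-Okereke, Okoro and Abhulimen [8] proposed the inertial scheme
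$$
\begin{cases}
z_n=\nabla h^*\big(\nabla h(x_n)+\alpha_n(\nabla h(x_n)-\nabla h(x_{n-1}))\big),\\
y_n=\nabla h^*\big(b_0\nabla h(x_n)+\sum_{i=1}^Nb_i\nabla h(G_iz_n)\big),\\
K_{n+1}=\{u\in K_n:d_h(u,y_n)\le b_0d_h(u,x_n)+(1-b_0)d_h(u,z_n)\},\\
x_{n+1}=P^h_{K_{n+1}}(x_0).
\end{cases}\tag{1}
$$
Here $h^*$ is the conjugate of $h$, $P^h$ is the Bregman projection, and the $b_i$ are convex weights. They emphasize that even their inertial step computes $\nabla h$. Related shrinking methods are due to Bauschke, Chen and Wang [3] and, recently, Uba [16].

**Remark.**

1. All these Bregman methods require the function $h$ that belongs to the mappings. Yet the examples in [8], like Example 1.3, can be solved without it.
2. For other classes, the mere existence of a suitable geometry is enough. Halpern's iteration converges for a mapping that has a fixed point and is nonexpansive in some equivalent Hilbert norm, and it never uses that norm [17]. Reich's weak convergence theorem for Bregman strongly nonexpansive mappings also concerns an iteration in which $h$ does not appear [13].
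3. The lower bounds of Dragomir, Taylor, d'Aspremont and Bolte [7] concern the speed of methods that do have $\nabla h$. Those of Hirsch, Papadimitriou and Vavasis [10] concern the cost of approximate fixed points of general Lipschitz mappings in finite dimensions. Gupta, Moondra and Singh [9] learn a mirror map from a given finite list. None of these results decides whether convergence is possible when $h$ is unknown.

**Definition 1.4.** An *$h$-free algorithm* for $N$ mappings is a deterministic rule which, at step $n$, selects an approximation $x_n\in X$ and a query $z_n\in X$, and then receives $G_1z_n,\dots,G_Nz_n$. The points $x_n$ and $z_n$ may be arbitrary functions of the earlier answers.

Memory and computation are unrestricted, and queries need not lie in the span of earlier points. A method with finitely many evaluations per iteration is included by repeating its approximations.

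Our aim is to determine when an $h$-free algorithm can do the work of (1) for all $h\in\mathcal H_\omega$. To our knowledge this question is new. Theorem 3.6 answers it: exactly when $\dim X<\infty$, or $X$ is separable and $\omega'(0)<\infty$. The main part is the impossibility result, Theorem 3.2. It rests on the fact that a Bregman distance arbitrarily close to the Euclidean one can be exactly constant on small flat pieces throughout the space, whose positions do not reveal the fixed point. The same construction gives an algorithmic separation of the BWRNE and BRNE classes (Corollary 3.3).

## 2. Preliminaries

A Bregman distance need not be convex in its second variable (see [2]). The first lemma gives a local substitute.

**Lemma 2.1.** *Let $h\in\mathcal H_\omega$, $p\in X$, $V=d_h(p,\cdot)$ and $\kappa=\sqrt{M/m}$.*

1. *We have $\frac m2\|z-p\|^2\le V(z)\le\frac M2\|z-p\|^2$. Hence $\|Gz-p\|\le\kappa\|z-p\|$ if $G$ is BWRNE and $Gp=p$.*
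2. *We have $\nabla V(z)=\nabla^2h(z)(z-p)$. Hence $V$ is nondecreasing along rays from $p$.*
3. *If $\nabla^2h$ is Lipschitz near $p$, then $V$ is $\frac m2$-strongly convex on some ball centred at $p$.*

*Proof.* Taylor's formula gives (1), and differentiation gives (2). If $\Lambda$ is a local Lipschitz constant of $\nabla^2h$, then (2) gives, near $p$,
$$\langle\nabla V(z)-\nabla V(z'),z-z'\rangle\ge(m-\Lambda\|z'-p\|)\|z-z'\|^2 .$$
This proves (3). □

**Lemma 2.2.** *There are a Lipschitz map $\Phi:[0,\infty)\times\ell^2\to\ell^2$ and a constant $c>0$ such that $\|\Phi(s,v)\|=s$ and $\|v-\Phi(s,v)\|\ge cs$.*

*Proof.* The unit sphere of an infinite-dimensional normed space is a Lipschitz retract of its closed unit ball [4]. Composing with the projection onto the ball gives an $L$-Lipschitz retraction $R$ of $\ell^2$ onto its sphere. Put $\Phi(s,v)=-sR(v/s)$ for $s>0$, and $\Phi(0,v)=0$. Since
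$$2=\|R(v)-R(-R(v))\|\le L\|v+R(v)\|,$$
we may take $c=2/L$.

The map $\Phi$ is $L$-Lipschitz in $v$. For $0<s<s'$, put $b=\max(s,\|v\|)$ and $b'=\max(s',\|v\|)$. Then $R(v/s)=R(v/b)$ and $R(v/s')=R(v/b')$, so
$$\|\Phi(s,v)-\Phi(s',v)\|\le s'-s+sL\|v\|\frac{b'-b}{bb'}\le(1+L)(s'-s).\qquad\square$$

The next map is the normalized Drury–Arveson kernel [1], written in half-space coordinates.

**Lemma 2.3.** *Let $H$ be an infinite-dimensional Hilbert space. There are a Hilbert space $F$ of the same Hilbert dimension and a $C^\infty$ map $\Gamma$ from $H\times(0,\infty)$ into the unit sphere of $F$ such that*

1. *$\|D^j\Gamma(\xi,s)\|\le C_js^{-j}$ for all $j\ge1$;*
2. *$\|\Gamma(\xi,s)-\Gamma(\xi',s')\|\le1$ implies $\|\xi-\xi'\|\le2s$.*

*Proof.* Let $F=\bigoplus_{k\ge0}(H\oplus\mathbb R)^{\otimes k}$. With $b=s^2+\|\xi\|^2$, put
$$u=\frac{(2\xi,\,b-1)}{b+1},\qquad \Gamma(\xi,s)=\frac{2s}{b+1}\,(1,u,u^{\otimes2},\dots).$$
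For two such points,
$$1-\langle u,u'\rangle=\frac{2(s^2+s'^2+\|\xi-\xi'\|^2)}{(b+1)(b'+1)}.$$
In particular $\|u\|<1$, so the power series defines a smooth map, and
$$\langle\Gamma(\xi,s),\Gamma(\xi',s')\rangle=\frac{2ss'}{s^2+s'^2+\|\xi-\xi'\|^2}.\tag{2}$$
By (2), the maps $\Gamma$ and $(\xi,s)\mapsto\Gamma(\xi_0+s_0\xi,s_0s)$ differ by a linear isometry defined on the closed span of the range. Thus $\|D^j\Gamma(\xi_0,s_0)\|=s_0^{-j}\|D^j\Gamma(0,1)\|$, which is the first assertion.

Under the hypothesis of the second assertion, the quantity (2) is at least $1/2$. Hence $\|\xi-\xi'\|^2\le4ss'-s^2-s'^2\le3s^2$. □

## 3. Main Results

When $X$ is infinite-dimensional, we identify it isometrically with $H\oplus W$, where $H$ is a copy of $X$ and $W=F\oplus\ell^2$. Points are written $z=(\xi,w)$, and $p\in H$ is identified with $(p,0)$. Let $P$ be the projection of $W$ onto $\ell^2$. Fix a smooth function $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

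We first show that $\frac12\|z-p\|^2$ can be changed inside a thin tube and remain a Bregman distance from $p$. The Hessian of $h$ is an average of the Hessian of $d_h(p,\cdot)$ along a ray, and a ray spends little time in the tube.

**Proposition 3.1.** *Let $\omega\le1$ be a modulus, $0<\varepsilon\le1$, $p\in H$ and $\eta:H\setminus\{p\}\to(0,\infty)$. Let $T$ be a set of points $(\xi,w)$, with $\xi\ne p$, that satisfy*
$$\|w-\eta(\xi)\Gamma(\xi,\eta(\xi))\|\le\tfrac14\eta(\xi),\tag{3}$$
$$\eta(\xi)\le\varepsilon\|\xi-p\|\,\omega(\eta(\xi)).\tag{4}$$
*Let $Q:X\to\mathbb R$ be $C^3$ on $X\setminus\{p\}$, with $Q(p)=0$. Suppose, for $0\le j\le3$, that $\|D^jQ(\xi,w)\|\le A\eta(\xi)^{2-j}$ on $T$ and that $D^jQ=0$ off $T\cup\{p\}$. Then there is $h\in C^2(X)$ such that*
$$d_h(p,z)=\tfrac12\|z-p\|^2-Q(z)$$
*and, with $\delta=28A\varepsilon$,*
$$\|\nabla^2h(z)-I\|\le\delta,\qquad\|\nabla^2h(z)-\nabla^2h(z')\|\le\delta\,\omega(\|z-z'\|)\qquad(z,z'\in X).\tag{5}$$

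*Proof.* Define
$$g(z)=\int_0^1Q(p+sz)\,\frac{ds}{s^2},\qquad h(p+z)=\tfrac12\|z\|^2-g(z).$$

**Step 1. Differentiation.** On $T$ we have
$$\eta(\xi)\le\|\xi-p\|,\qquad\tfrac34\eta(\xi)\le\|w\|\le\tfrac54\eta(\xi).\tag{6}$$
So $|Q(p+z)|\le A\|z\|^2$ and $\|DQ(p+z)\|\le A\|z\|$, and $Q\in C^1(X)$. For $z=(\xi,w)$, the norm of $s^{j-2}D^jQ(p+sz)$ is therefore at most
$$A\|z\|^2,\qquad A\|z\|,\qquad A\ \ (z\neq0),\qquad \frac{5A}{4\|w\|}\ \ (w\ne0)$$
for $j=0,1,2,3$ respectively. By dominated convergence, $g$ is $C^1$ on $X$, $C^2$ off $0$, and $C^3$ where $w\ne0$. On these sets,
$$D^jg(z)=\int_0^1s^{j-2}D^jQ(p+sz)\,ds.$$
Differentiating $g(tz)=t\int_0^tQ(p+sz)s^{-2}ds$ at $t=1$ gives $\langle\nabla g(z),z\rangle-g(z)=Q(p+z)$. This is the stated formula for $d_h(p,\cdot)$.

**Step 2. The time spent in the tube.** Put
$$\vartheta(r)=\sup\Big\{\frac{\eta(\xi)}{\|\xi-p\|}:(\xi,w)\in T,\ \|\xi-p\|\le r\Big\},$$
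with $\sup\emptyset=0$. By (4) and (6), $\vartheta(r)\le\varepsilon\omega(r)\le\varepsilon$. We claim that
$$\|D^2g(z)\|\le4A\vartheta(\|z\|)\quad(z\ne0),\qquad\|D^3g(z)\|\le\frac{14A}{\|z\|}\quad(w\ne0).\tag{7}$$

Only $S=\{s\in(0,1]:p+sz\in T\}$ contributes to the integrals, so we may assume that $S$ contains a point $s_0$. Put $\eta_*=\eta(p+s_0\xi)$. By (6), $\xi$ and $w$ are nonzero, $\eta_*\le\frac43\|w\|$, and $\|z\|\le2\|\xi\|$.

For $s\in S$, condition (3) says that a positive multiple of $w$ is within $1/4$ of the unit vector $\Gamma(p+s\xi,\eta(p+s\xi))$. That unit vector is then within $1/2$ of $w/\|w\|$. Comparing $s$ with $s_0$ and using Lemma 2.3(2), we get $|s-s_0|\,\|\xi\|\le2\eta_*$. Thus $S$ lies in an interval of length $4\eta_*/\|\xi\|$, and
$$\|D^2g(z)\|\le\frac{4A\eta_*}{\|\xi\|}\le\frac{4A\eta_*}{\|s_0\xi\|},\qquad \|D^3g(z)\|\le\frac{4\eta_*}{\|\xi\|}\cdot\frac{5A}{4\|w\|}\le\frac{20A}{3\|\xi\|}.$$
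This proves (7).

Since $g\in C^1(X)$ and $D^2g(z)\to0$ as $z\to0$, the mean value inequality shows that $g\in C^2(X)$ with $D^2g(0)=0$. The first inequality in (5) follows.

**Step 3. The modulus.** Let $\|z'\|\le\|z\|=r$ and $t=\|z-z'\|>0$. By (7),
$$\|D^2g(z)-D^2g(z')\|\le8A\vartheta(r).$$
If $t>r/2$, this is at most $16At/r$.

If $t\le r/2$, translate the segment $[z,z']$ by a small nonzero vector of $W$ orthogonal to the $W$-components of $z$ and $z'$. On the translated segment the $W$-component is nonzero and the norm is at least $r/2$, so $\|D^3g\|\le28A/r$. Let the translation tend to zero. In both cases we obtain
$$\|D^2g(z)-D^2g(z')\|\le28A\min\{t/r,\vartheta(r)\}.\tag{8}$$

Finally, let $(\xi,w)\in T$ with $d=\|\xi-p\|\le r$, and write $\eta=\eta(\xi)$. By (4) and concavity,
$$\min\Big\{\frac tr,\frac\eta d\Big\}\le\frac{\min(t,\eta)}d\le\varepsilon\min(t,\eta)\frac{\omega(\eta)}\eta\le\varepsilon\omega(t).$$
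Taking the supremum and using (8) completes the proof of (5). □

**Theorem 3.2.** *Let $X$ be infinite-dimensional, let $\omega$ be a modulus with $\omega'(0)=\infty$, and let $0<\delta<1$. Denote by $\mathcal C$ the class of Lipschitz mappings $G:X\to X$ that have exactly one fixed point $p$, with $\|p\|\le2$, and are BWRNE with respect to some $h\in C^2(X)$ satisfying (5). Then, for every $h$-free algorithm,*

*(a) there is $G\in\mathcal C$ for which $\{x_n\}$ does not converge weakly to $p$;*

*(b) there is a BRNE mapping $G\in\mathcal C$ for which $\{x_n\}$ does not converge strongly to $p$.*

*Proof.* Replacing $\omega$ by $\min(\omega,1)$, we may assume $\omega\le1$.

**Step 1. Mappings determined by a scalar function.** For $\eta:H\to[0,\infty)$, put $\gamma(\xi)=\Gamma(\xi,\eta(\xi))$ where $\eta(\xi)>0$, and define
$$G_\eta(\xi,w)=\Big(\xi,\ \eta(\xi)\gamma(\xi)+\Phi\big(\tfrac18\eta(\xi),Pw\big)\Big).\tag{9}$$
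Where $\eta(\xi)=0$, put $G_\eta(\xi,w)=(\xi,0)$. The value $G_\eta(\xi,w)$ depends on $\eta$ only through the number $\eta(\xi)$. Since $P\gamma=0$, Lemma 2.2 gives
$$\|z-G_\eta z\|\ge\tfrac c8\,\eta(\xi).\tag{10}$$

Suppose now that $\eta$ is continuous, vanishes at exactly one point $p$, and is $C^3$ elsewhere, with
$$\|D^j\eta\|\le\eta^{1-j}\qquad(j=1,2,3).\tag{11}$$
The chain rule and Lemma 2.3(1) give $\|D^j\gamma\|\le C\eta^{-j}$ for $j\le3$, with an absolute constant $C$. Hence $\eta$ and $\eta\gamma$ are Lipschitz, and so is $G_\eta$. By (10), $Fix(G_\eta)=\{p\}$.

For $\xi\ne p$ put
$$\chi(\xi,w)=\beta\big(4\|w/\eta(\xi)-\gamma(\xi)\|\big),\qquad Q(\xi,w)=\tfrac12\|w\|^2\chi(\xi,w),\tag{12}$$
and let both functions vanish when $\xi=p$. Let $T$ consist of all points with $\xi\neq p$ that satisfy (3). The set $T\cup\{p\}$ is closed and $Q$ vanishes outside it, so $Q$ is $C^3$ off $p$.

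On $T$ we have $\|w\|\le\frac54\eta$. The derivatives of $w/\eta-\gamma$ of order $j\le3$ are therefore $O(\eta^{-j})$ there, and the same holds for $\chi$. Leibniz's rule gives $\|D^jQ\|\le A\eta^{2-j}$ on $T$, with an absolute constant $A\ge1$.

Fix $\varepsilon=\delta/(28A)$, and suppose also that (4) holds for all $\xi\ne p$. Proposition 3.1 provides a function $h$ satisfying (5) with
$$d_h(p,(\xi,w))=\tfrac12\|\xi-p\|^2+\tfrac12\big(1-\chi(\xi,w)\big)\|w\|^2 .$$
By (9), $\chi(G_\eta z)=1$ if $\xi\ne p$, while $G_\eta z=p$ if $\xi=p$. Therefore
$$d_h(p,G_\eta z)=\tfrac12\|\xi-p\|^2\le d_h(p,z).\tag{13}$$
Being continuous, $G_\eta$ is BWRNE. It belongs to $\mathcal C$ provided $\|p\|\le2$.

**Step 2. A supply of functions $\eta$.** Let $r_k=8^{-k}$, and let $C_\beta\ge1$ bound the first three derivatives of $\beta(\|\cdot\|)$. Because $\omega'(0)=\infty$, we can choose $\eta_0>\eta_1>\dots>0$ with
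$$\eta_k\le\frac{r_{k+1}}{C_\beta},\qquad\frac{\eta_k}{\omega(\eta_k)}\le\frac{\varepsilon r_{k+2}}2.\tag{14}$$

A *chain* is a finite or infinite sequence of balls $B(c_k,r_k)\subset H$, $k=1,2,\dots$, with $\|c_{k+1}-c_k\|=r_k/4$. We call $k$ the *level* of the ball and $c_1$ the *root* of the chain. Note that
$$B(c_{k+1},r_{k+1})\subset B(c_k,\tfrac38r_k).$$
A *system* is a finite or countable set of chains whose roots are at mutual distance at least $1$. To a system we associate
$$\eta(\xi)=\eta_0-\sum_{B(c,r_k)}(\eta_{k-1}-\eta_k)\,\beta(\|\xi-c\|/r_k),\tag{15}$$
where the sum runs over all its balls.

Suppose that exactly one chain is infinite, and let $p$ be the limit of its centres. We check the requirements of Step 1. The sum telescopes at $p$, so $\eta(p)=0$. Any other point $\xi$ lies in a finite number $k$ of balls. If $k=0$, then $\eta=\eta_0$ near $\xi$. If $k\ge1$ and $B(c,r_k)$ is the smallest of these balls, then near $\xi$
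$$\eta=\eta_{k-1}-(\eta_{k-1}-\eta_k)\,\beta(\|\cdot-c\|/r_k)\in[\eta_k,\eta_{k-1}].$$
Thus $\eta$ is positive and smooth off $p$, and continuous at $p$. Inequality (11) follows from
$$\|D^j\eta(\xi)\|\le C_\beta\eta_{k-1}r_k^{-j}\le\eta_{k-1}^{1-j}\le\eta(\xi)^{1-j}.$$
The point $\xi$ is outside the ball of level $k+1$ of the infinite chain, so $\|\xi-p\|\ge r_{k+1}/2$. Since $t/\omega(t)$ is nondecreasing, (14) gives (4).

**Step 3. Answering the queries.** We use a resisting oracle in the sense of Nemirovsky and Yudin [12]. We build a system one ball at a time, and answer each query by (9) and (15) for the finite system present at that moment.

Fix an orthonormal sequence $e_0,e_1,\dots$ in $H$. Each new ball is either a continuation $B(c_k+\frac14r_ke_j,r_{k+1})$ of a chain, or the first ball $B(b+e_j,r_1)$ of a new chain, with $b$ prescribed. In either case the candidates for different $j$ are disjoint. We can therefore always choose $j\ge1$ larger than all indices used before, and such that the ball contains the $H$-component of no earlier query. Later balls then never change an answer. Consequently, *the run we produce is the run of the algorithm on the mapping of the limiting system.*

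Take $\lambda=1$ for (a) and $\lambda=0$ for (b). Start with one chain, the *reserve*, consisting of $B(0,r_1)$. Phase $\ell=1,2,\dots$ proceeds as follows.

1. Let $a_\ell$ be the last centre of the reserve. Start a new chain with root $a_\ell+\lambda e_0+e_{j_\ell}$. Put $\varphi_\ell=e_0$ if $\lambda=1$, and $\varphi_\ell=e_{j_\ell}$ if $\lambda=0$.
2. Let the algorithm make one step, answer its query, and add one ball to the new chain. Repeat until a step has $\langle x_n,\varphi_\ell\rangle>1/2$.
3. Add one ball to the reserve and end the phase.

The new root has $j_\ell$-th coordinate $1$, whereas earlier roots have $j_\ell$-th coordinate $0$. So the roots remain separated as required. All balls lie in $B(0,2)$.

*Case 1: some phase $\ell$ never ends.* Its chain is the only infinite one, and its limit $p$ satisfies $\langle p,\varphi_\ell\rangle=1$. But $\langle x_n,\varphi_\ell\rangle\le1/2$ for all large $n$. So $\{x_n\}$ does not converge weakly to $p$.

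*Case 2: every phase ends.* The reserve is the only infinite chain, and its limit $p$ satisfies $\langle p,\varphi_\ell\rangle=0$ for all $\ell$. At the last step $n_\ell$ of phase $\ell$ we have $\langle x_{n_\ell}-p,\varphi_\ell\rangle>1/2$. This excludes strong convergence to $p$. If $\lambda=1$, it also excludes weak convergence.

In both cases $G=G_\eta\in\mathcal C$ by Steps 1 and 2. This proves (a).

**Step 4. For $\lambda=0$ the mapping is BRNE.** Let $u_n=(\xi_n,w_n)\rightharpoonup u$ and $u_n-Gu_n\to0$. By (10), $\eta(\xi_n)\to0$, and then $w_n\to0$ by (9). Moreover, for large $n$ the point $\xi_n$ lies in a ball of the system whose level tends to infinity. Its centre $b_n$ satisfies $\xi_n-b_n\to0$.

If infinitely many of these balls belong to the infinite chain, a subsequence of $\{b_n\}$ converges to $p$. Otherwise we are in Case 2, and eventually the balls belong to the chains of phases $\ell_n\to\infty$. The vectors $b_n-a_{\ell_n}$ are then bounded and lie in the span of $\{e_j:j\ge j_{\ell_n}\}$, so they tend weakly to $0$. Since $a_{\ell_n}\to p$, we get $b_n\rightharpoonup p$. Either way $u=p$, which proves (b). □

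**Remark.** Randomization does not give almost sure convergence in either part. Let the rule depend measurably on a random seed, fix $\sigma>0$, and make two changes in Step 3, computing probabilities for the run on the present system.

Choose the $k$-th new ball so that it meets the $H$-components of the queries made so far with probability at most $\sigma2^{-k}$. This is possible because the candidates are disjoint. End a phase when $\langle x_n,\varphi_\ell\rangle>1/2$ has probability greater than $1/2$. Outside an event of probability at most $\sigma$, all these partial runs are initial parts of the run on the limiting system. In both cases, Fatou's lemma bounds the probability of convergence by $1/2+\sigma$.

The difference between parts (a) and (b) is real.

**Corollary 3.3.** *In Theorem 3.2, let $X$ be separable. Then some $h$-free algorithm converges weakly to the fixed point of every BRNE member of $\mathcal C$, but none does so for every member of $\mathcal C$.*

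*Proof.* The second assertion is Theorem 3.2(a). For the first, query a dense sequence in $B(0,2)$, and for $n\ge2$ let $x_n$ be an earlier query with least residual $\|z-Gz\|$. By Lemma 2.1(1), $x_n-Gx_n\to0$. If $G$ is BRNE, every weak cluster point of the bounded sequence $\{x_n\}$ equals $p$. □

Without separability, a Lipschitz Hessian does not help.

**Theorem 3.4.** *Let $X$ be nonseparable, $0<\delta<1$ and $\omega(t)=\min(t,1)$. For every $h$-free algorithm there is a Lipschitz mapping with a unique fixed point $p$, BRNE with respect to some $h\in C^2(X)$ satisfying (5), for which $\{x_n\}$ does not converge weakly to $p$.*

*Proof.* Let $G$ and $Q$ be given by (9) and (12), for all $\xi$, with $\eta\equiv1$. For $p\in H$ and $\rho\ge2$, put
$$Q_p=\big(1-\beta(\|\xi-p\|/\rho)\big)Q,\qquad \sigma(\xi)=\beta\big(\|\xi-p\|/(2\rho)\big),$$
$$G^pz=\sigma(\xi)p+(1-\sigma(\xi))Gz.$$
The derivatives of $Q_p$ of order at most three are bounded by an absolute constant $A\ge1$. Take $\varepsilon=\delta/(28A)$ and $\rho=2/\varepsilon$. Proposition 3.1 applies to $Q_p$, with $T$ the set of points satisfying (3) and $\|\xi-p\|\ge\rho/2$. It gives a function $h$ satisfying (5).

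If $\|\xi-p\|\le\rho$, then $G^pz=p$. Otherwise $Q_p=Q$ on $\{\xi\}\times W$, so Lemma 2.1(2) and the computation (13) give
$$d_h(p,G^pz)\le d_h(p,Gz)\le d_h(p,z).$$
The mapping $G^p$ is Lipschitz, because $G$ and $\sigma$ are Lipschitz and $Gz-p$ is bounded where $\sigma\ne0$.

Suppose that $u_n=(\xi_n,w_n)$ and $u_n-G^pu_n\to0$. The $H$-component gives $\sigma(\xi_n)(\xi_n-p)\to0$. Along a subsequence with $\|\xi_n-p\|\ge\rho$ we would have $\sigma(\xi_n)\to0$, hence $u_n-Gu_n\to0$, contrary to (10). So eventually $G^pu_n=p$, and $u_n\to p$. Thus $G^p$ is BRNE and $Fix(G^p)=\{p\}$.

Let $\{e_j\}$ be an uncountable orthonormal family in $H$, and put $p_j=4\rho e_j$. The sets $B(p_j,2\rho)\times W$ are disjoint, and $G^{p_j}=G$ outside the $j$-th one. Answer all queries by $G$. The countably many queries miss at least two of these sets. The algorithm therefore produces the same sequence for two mappings with different fixed points. □

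We turn to the positive result. Like the shrinking projection method [14], our scheme accumulates constraints, but they now constrain the unknown function $d_h(p,\cdot)$ as well as the point. Strong convexity is encoded by the standard interpolation inequalities (see [15]).

Let $\alpha_n\in[0,1]$. For a ball $B(a,\rho)$, define
$$
\begin{cases}
x_0=x_1=a,\quad Y_1=\{a\},\\
z_n=x_n+\alpha_n(x_n-x_{n-1}),\\
Y_{n+1}=Y_n\cup\{z_n,G_1z_n,\dots,G_Nz_n\},\\
x_{n+1}=\text{the $u$-component of a solution of }(P_{n+1}).
\end{cases}\tag{16}
$$
Here $(P_n)$ is the problem of maximizing $\mu$ over $\mu\in\mathbb R$, $u\in X$, $f:Y_n\to\mathbb R$ and $q:Y_n\to X$, subject to the following constraints for $y,y'\in Y_n$:

- (i) $f(a)=0$ and $\|q(y)\|\le1$;
- (ii) $f(y')\ge f(y)+\langle q(y),y'-y\rangle+\frac12\|y'-y\|^2$;
- (iii) $f(G_iz_k)\le f(z_k)$ for $1\le i\le N$ and $1\le k<n$;
- (iv) $f(y)\ge\mu+\frac12\|y-u\|^2$.

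The ball is *abandoned* as soon as $Y_n\not\subset B(a,\rho)$ or $(P_n)$ is infeasible.

**Theorem 3.5.** *Let $X$ be separable. List the balls with centre in a fixed countable dense set and radius in $\{1,\frac12,\frac13,\dots\}$. Run (16) on the first ball, and restart on the next whenever a ball is abandoned.*

*Let $G_1,\dots,G_N$ be BWRNE with respect to some $h\in\mathcal H_\omega$, for any modulus $\omega$. Suppose that $\nabla^2h$ is Lipschitz near some point $p\in\Omega=\bigcap_iFix(G_i)$. Then only finitely many balls are abandoned, and $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* **Step 1. The scheme is well defined.** Suppose that $Y_n\subset B(a,\rho)$ and $(P_n)$ is feasible. By (i) and (ii), $|f(y)|\le\rho$, and $(u,\mu)=(a,-\rho)$ satisfies (iv). Also (iv) at $y=a$ forces $\mu\le0$. Projecting $u$ onto $\operatorname{conv}Y_n$, and each $q(y)$ onto $\operatorname{span}Y_n$, preserves the constraints. By compactness, the maximum $\mu_n\in[-\rho,0]$ is attained.

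For $l\ge n$, restrict a solution of $(P_l)$ to $Y_n$ and average it with a solution of $(P_n)$. By the parallelogram law, the average remains feasible with
$$\mu=\tfrac12(\mu_n+\mu_l)+\tfrac18\|x_n-x_l\|^2.$$
Hence
$$\|x_n-x_l\|^2\le4(\mu_n-\mu_l).\tag{17}$$
The same argument with $l=n$ shows that $x_n$ is uniquely determined.

**Step 2. Some ball is never abandoned.** Let $V=d_h(p,\cdot)$. By Lemma 2.1, we can choose a listed radius $\rho$ so small that $\frac2mV$ is $1$-strongly convex on $B(p,2\rho)$, with gradient of norm at most $1$ there. Choose a listed centre $a$ such that $\tau=\|a-p\|$ satisfies $7\kappa^2\tau\le\rho$.

Suppose inductively that $Y_n\subset B(a,\rho)$. Then
$$f=\tfrac2m(V-V(a)),\qquad q=\tfrac2m\nabla V,\qquad u=p,\qquad\mu=-\tfrac2mV(a)$$
is feasible for $(P_n)$. So $\mu_n\ge-\kappa^2\tau^2$, and (iv) at $y=a$ gives $\|x_n-a\|\le\sqrt2\kappa\tau$. The same bound holds for $x_{n-1}$. Thus $\|z_n-a\|\le5\kappa\tau$, and
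$$\|G_iz_n-a\|\le\kappa\|z_n-p\|+\tau\le7\kappa^2\tau .$$
Hence $Y_{n+1}\subset B(a,\rho)$. The algorithm therefore settles on this ball or an earlier one.

**Step 3. Convergence on a ball that is never abandoned.** By (17), the bounded sequence $\{\mu_n\}$ is nonincreasing and $\{x_n\}$ is Cauchy. Let $x_n\to\bar x$. Then $z_n\to\bar x$ as well.

Let $f,q$ belong to a solution of $(P_{n+1})$. The point $x_{n+1}$ maximizes
$$u\mapsto\min_{y\in Y_{n+1}}\big(f(y)-\tfrac12\|y-u\|^2\big).$$
By the optimality condition, $x_{n+1}=\sum_y\theta_yy$ is a convex combination of points at which (iv) is an equality. Using (ii) with base point $z_n$, we get
$$
\begin{aligned}
\mu_{n+1}&=\sum_y\theta_y\big(f(y)-\tfrac12\|y-x_{n+1}\|^2\big)\\
&\ge f(z_n)+\langle q(z_n),x_{n+1}-z_n\rangle+\tfrac12\|x_{n+1}-z_n\|^2\\
&\ge f(z_n)-\|x_{n+1}-z_n\|.
\end{aligned}
$$
Together with (iii) and (iv), this yields
$$\tfrac12\|G_iz_n-x_{n+1}\|^2\le f(G_iz_n)-\mu_{n+1}\le f(z_n)-\mu_{n+1}\le\|x_{n+1}-z_n\|\to0 .$$
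So $z_n-G_iz_n\to0$ for each $i$. As the mappings are BWRNE, $\bar x\in\Omega$. □

**Theorem 3.6.** *Let $X$ be a real Hilbert space, $\omega$ a modulus and $N\ge1$. Consider all families $G_1,\dots,G_N:X\to X$ that have a common fixed point and are BWRNE with respect to a common $h\in\mathcal H_\omega$, which may depend on the family. The following are equivalent.*

1. *Some $h$-free algorithm converges strongly to a common fixed point of every such family.*
2. *Some $h$-free algorithm converges weakly to a common fixed point of every such family.*
3. *Either $\dim X<\infty$, or $X$ is separable and $\omega'(0)<\infty$.*

*Proof.* Clearly (1) implies (2). Since $\omega(t)\ge\omega(1)\min(t,1)$, the functions $h$ of Theorem 3.4 belong to every class $\mathcal H_\omega$. So Theorems 3.2(a) and 3.4, applied with $G_1=\dots=G_N$, show that (2) implies (3).

If $X$ is separable and $\omega'(0)<\infty$, then $\omega(t)\le\omega'(0)t$, and Theorem 3.5 gives (1).

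It remains to treat $\dim X<\infty$. For $k=1,2,\dots$, fix a continuous surjection $\pi_k:[0,1]\to B(0,k)$. In trial $k$, start with $J_1=[0,1]$ and put
$$t_n=\min J_n,\qquad x_n=z_n=\pi_k(t_n),$$
$$J_{n+1}=\{t\in J_n:\|G_ix_n-\pi_k(t)\|\le k\|x_n-\pi_k(t)\|\text{ for all }i\}.$$
Pass to the next trial if $J_{n+1}$ is empty. For a common fixed point $p$, Lemma 2.1(1) shows that this cannot happen when $k\ge\max(\kappa,\|p\|)$.

In the trial that never ends, the sets $J_n$ are compact and nested, so $t_n$ increases to a point $\bar t\in\bigcap_nJ_n$. Then $x_n\to\bar x=\pi_k(\bar t)$ and $\|G_ix_n-\bar x\|\le k\|x_n-\bar x\|\to0$. Hence $\bar x$ is a common fixed point. □

## 4. Examples and Implementation of (16)

By Step 1 of the proof of Theorem 3.5, each $(P_n)$ reduces to a finite-dimensional convex program with quadratic constraints. Its data are inner products of points already computed.

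**Example 4.1.** Apply (16) to the mapping of Example 1.3 on a ball $B(a,1)$ with $0<\|a\|\le1/2$. Then $Y_2=\{a,-a\}$. Constraints (iii) and (iv) give
$$\mu\le-\tfrac12\max\{\|u-a\|^2,\|u+a\|^2\}\le-\tfrac12\|a\|^2-\tfrac12\|u\|^2.$$
The value $-\frac12\|a\|^2$ is attained by $u=0$, $q(y)=y$ and $f(y)=\frac12\|y\|^2-\frac12\|a\|^2$. This choice remains feasible at later steps, so $x_n=0$ for all $n\ge2$.

**Example 4.2.** Let $X=\ell^2$ and $\omega(t)=\min(t^\theta,1)$. For $\theta=1$, Theorem 3.5 applies, and the algorithm needs none of the constants of $h$. For $0<\theta<1$, no $h$-free algorithm converges weakly on the whole class. In this case one can take in (14)
$$\eta_k=\min\big\{r_{k+1}/C_\beta,\ (\varepsilon r_{k+2}/2)^{1/(1-\theta)}\big\}.$$
The impossibility also holds for $\omega(t)=t\log(e/t)$ on $[0,1]$, extended by the value $1$.

**Discussion.**

(a) Under the hypotheses of [8, 11], the use of $h$ in hybrid schemes such as (1) cannot be avoided. By Theorem 3.2, no scheme that substitutes $\frac12\|\cdot\|^2$ for $h$ converges for all admissible mappings, however small the positive bound on $\|\nabla^2h-I\|$.

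(b) In separable spaces, the obstruction lies at a single point. By (8), the Hessians constructed for Theorem 3.2 are Lipschitz outside every ball centred at the fixed point. Theorem 3.5 requires the Hessian to be Lipschitz only inside one such ball.

(c) When $h$ is known, the same algorithm treats BRNE and BWRNE mappings [8, Theorems 3.1 and 3.2]. Corollary 3.3 shows that when $h$ is unknown, the two classes differ in what any algorithm can achieve.

(d) Theorem 3.5 gives no bound on the number of restarts and does not identify the limit as a Bregman projection. We have not classified non-Hilbert spaces, or algorithms that may evaluate $h$ but not its gradient.
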